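# RELAXED PARALLEL PROJECTIONS ONTO SPARSE AND LOW-RANK MATRICES ALMOST NEVER CONVERGE TO ZERO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel projection method (PPM) for the sets of sparse matrices and of low-rank matrices converges to a common point from every initial point, but this guarantee does not exclude the zero matrix. We prove that, with any positive amount of under-relaxation, the limit is nonzero for almost every initial point. This holds for all matrix sizes and all positive rank bounds and sparsity levels. More precisely, from a uniformly random initial point of unit norm, the limit has norm at most $\varepsilon$ with probability $O(\varepsilon^\beta)$ for some $\beta>0$. We also determine how slow PPM can be, with or without relaxation. Its worst-case error after $k$ steps, over the unit ball and all sparsity levels, is of order exactly $k^{-1/2}$ for rank bound one and $k^{-1/4}$ for rank bound two. For a fixed rank bound $r\ge3$ and $n\times n$ matrices, the worst-case exponent is $2^{-\Theta(n)}$, and for a suitable sparsity level such a rate occurs on an open set of initial points. Constants depend on the problem size and the weights. Almost sure nontriviality without relaxation remains open.

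**Index Terms**— Parallel projection method, sparse and low-rank matrix, strict saddle, Łojasiewicz exponent

## 1. INTRODUCTION

Many estimation tasks call for a matrix that is both sparse and of low rank. Let $\mathcal H=\mathbb R^{m\times n}$, $1\le a<mn$ and $1\le r<\min\{m,n\}$, and put

$$S_1=\{X\in\mathcal H\mid \|X\|_{\ell_0}\le a\},\qquad S_2=\{X\in\mathcal H\mid \operatorname{rank}X\le r\}.$$

We consider the feasibility problem

$$\text{find } X\in S_1\cap S_2. \tag{1}$$

Both metric projections are easy to compute, which makes the parallel projection method a natural solver.

> **PPM for problem (1)**
>
> Take $X^{(0)}\in\mathcal H$ and weights $w_0\ge0$, $w_1,w_2>0$ with sum one. For $k=0,1,\dots$:
>
> **Step 1.** Choose $Y^{(k)}\in P_{S_1}(X^{(k)})$ and $L^{(k)}\in P_{S_2}(X^{(k)})$.
>
> **Step 2.** Set $X^{(k+1)}=w_0X^{(k)}+w_1Y^{(k)}+w_2L^{(k)}$.

We call PPM *relaxed* if $w_0>0$. This is ordinary PPM with the redundant third set $\mathcal H$.

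For nonconvex sets, much of the convergence theory of projection methods is local. It gives linear rates under transversality [2, 3], and convergence under Łojasiewicz-type conditions [4, 5, 6]. Global results under additional hypotheses exist for sparse affine feasibility and for unions of convex sets [7, 8].

Yamagishi and Yamada [1] introduced a feasibility condition, satisfied by all closed cones, under which PPM converges globally for semi-algebraic sets. In particular, the sequence above has a limit $X^{(\infty)}\in S_1\cap S_2$. However, the zero matrix $O$ always solves (1), and the norm of the iterates strictly decreases until a solution is reached. The theorem is therefore compatible with an algorithm that merely erases its input. Remark 3 of [1] raises this issue and suggests that such a collapse is rare. That paper also reports that the limit tends to lie near the initial point, and it observes linear convergence for a companion problem with a nonnegativity constraint.

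In this paper we establish the following for problem (1).

1. Relaxed PPM has a nonzero limit for almost every initial point, and a small limit has polynomially small probability (Theorem 2). No transversality, incoherence or planted solution is assumed. For unrelaxed PPM we prove only that a collapse cannot occur along a local minimizer of the normalized residual (Theorem 1).
2. For all weights, the worst-case error is of order $k^{-1/2}$ if $r=1$ and $k^{-1/4}$ if $r=2$. These exponents do not depend on the matrix size (Theorem 3).
3. For all weights, fixed $r\ge3$ and a suitable $a$, the exponent is exponentially small in $\min\{m,n\}$ on an open set of initial points. The limit can also be farther from the initial point than the nearest solution by an unbounded factor (Theorem 4).

The first result is related to the theorem that gradient descent almost surely avoids strict saddles [9, 10]; see [11, 12] for extensions. Our condition $w_0>0$ plays the role of the strict step-size bound in [9]. These theorems do not apply directly here, because $O$ is a *global minimizer* of the function that PPM decreases, and the iteration map is discontinuous. Our main observation is that both sets are invariant under scaling of rows and of columns. This symmetry turns the *directions* along which PPM can collapse into saddles.

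Concerning rates, Hölder error bounds for rank-constrained affine sets are studied in [13], and Łojasiewicz exponents for matrix factorization in [14]. Our upper bound for $r\ge3$ is a consequence of the general estimate in [15]. Our slow examples use ruler constructions in the manner of von Staudt and Mnëv [16], together with the familiar device of repeated powers [17]. To our knowledge, the three results above are new.

## 2. PRELIMINARIES

We use the Frobenius inner product and norm, and write $\Sigma$ for the unit sphere of $\mathcal H$. The entrywise product is denoted by $\circ$, and singular values by $\sigma_1\ge\sigma_2\ge\cdots$. Positive constants $c,C$ depend only on $m,n,r,a$ and the weights, and may change between occurrences.

For a set $\Omega$ of positions, $\Pi_\Omega$ keeps the entries in $\Omega$ and erases the others. The complement of $\Omega$ is always denoted by $Z$. The elements of $P_{S_1}(X)$ are the matrices $Y=\Pi_\Omega X$, where $\Omega$ maximizes $\|\Pi_\Omega X\|$ subject to $|\Omega|=a$.

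The elements of $P_{S_2}(X)$ are the matrices $L=AB^\top$, where $B\in\mathbb R^{n\times r}$ maximizes $\|XB\|$ subject to $B^\top B=I$, and $A=XB$. The residual $N=X-L$ satisfies

$$NB=0,\qquad A^\top N=0. \tag{2}$$

Define

$$f(X)=\frac{w_1}2\operatorname{dist}(X,S_1)^2+\frac{w_2}2\operatorname{dist}(X,S_2)^2,\qquad G=w_1\Pi_ZX+w_2N .$$

One step of PPM sends $X$ to $X-G$. Let $T(X)$ be the set of all possible results of this step. The map $T$ is positively homogeneous and has a closed graph.

We have $\langle G,X\rangle=2f(X)$ and, by convexity, $\|G\|^2\le2f(X)$. Bounding the distances of $X'$ to the two sets by $\|X'-Y\|$ and $\|X'-L\|$ gives

$$f(X')\le f(X)+\langle G,X'-X\rangle+\frac{1-w_0}{2}\|X'-X\|^2. \tag{3}$$

Consequently,

$$f(X-G)\le f(X)-\tfrac12\|G\|^2,\qquad \|X-G\|^2\le\|X\|^2-2f(X). \tag{4}$$

Adding (3) to the same inequality with $X$ and $X'$ exchanged yields

$$\langle V-V',X-X'\rangle\ge w_0\|X-X'\|^2\qquad (V\in T(X),\ V'\in T(X')). \tag{5}$$

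On the open set $\mathcal D=\{X\mid\sigma_r>\sigma_{r+1}\}$, the projection $P_{S_2}$ is single-valued and analytic. It is the gradient of the convex function $\max_B\frac12\|XB\|^2$, so its derivative is symmetric and positive semidefinite. We use the known fact that

$$DP_{S_2}(X)\ \text{ has the eigenvalue }\ \frac{\sigma_r}{\sigma_r-\sigma_{r+1}}. \tag{6}$$

To see this, work in singular vector bases and perturb the block $\operatorname{diag}(\sigma_r,\sigma_{r+1})$ by $t$ in both off-diagonal positions. Its leading eigenvector becomes $(1,\,t/(\sigma_r-\sigma_{r+1}))+O(t^2)$.

For fixed $\Omega$, put

$$f_\Omega(X)=\frac{w_1}2\|\Pi_ZX\|^2+\frac{w_2}2\operatorname{dist}(X,S_2)^2\ \ge f(X).$$

On $\mathcal D$, let $T_\Omega=I-\nabla f_\Omega=w_0I+w_1\Pi_\Omega+w_2P_{S_2}$. Inequalities (3) and (4) also hold for $f_\Omega$, with $G=\nabla f_\Omega(X)$.

We rely on two published results.

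**Fact 1** (Łojasiewicz [18]). *If $F$ is real-analytic near $\bar x$, there are $\theta\in[\frac12,1)$ and $C$ such that $|F-F(\bar x)|^\theta\le C\|\nabla F\|$ near $\bar x$.*

**Fact 2** (D'Acunto and Kurdyka [15]). *If $F$ is a polynomial of degree $D\ge2$ in $\nu$ variables and $\nabla F(\bar x)=0$, one may take $\theta=1-1/(D(3D-3)^{\nu-1})$.*

## 3. LIMITS AND RATES OF PPM

### 3.1. Nontriviality of the Limit

If $X^{(0)}\ne O$, no iterate vanishes (see (9) below), and we write $U^{(k)}=X^{(k)}/\|X^{(k)}\|$.

**Theorem 1** (Directions of collapse). *Let $w_0\ge0$ and $X^{(0)}\ne O$. Then $U^{(k)}$ converges to some $U_*\in\Sigma$, and $X^{(\infty)}=O$ if and only if $f(U_*)>0$. No point with $f>0$ is a local minimizer of $f$ on $\Sigma$.*

Our main result is the following.

**Theorem 2** (Almost sure nontriviality). *Let $w_0>0$. For Lebesgue almost every $X^{(0)}\in\mathcal H$, PPM generates a unique sequence, and its limit is a nonzero point of $S_1\cap S_2$. Moreover, there are $C,\beta>0$, depending only on $m,n,r,a$ and the weights, such that*

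$$\operatorname{Prob}\big(\|X^{(\infty)}\|\le\varepsilon\big)\le C\varepsilon^\beta\qquad(\varepsilon>0)$$

*when $X^{(0)}$ is uniformly distributed on $\Sigma$.*

### 3.2. Speed and Accuracy

**Theorem 3** (Global rates). *Let $w_0\ge0$. Put $d=2$ if $r=1$, $d=3$ if $r=2$, and $d=9^{r(m+n)}$ if $r\ge3$. Every PPM sequence with $\|X^{(0)}\|\le1$ satisfies, for $k\ge1$,*

$$\|X^{(k)}-X^{(\infty)}\|\le Ck^{-\frac1{2d-2}},\qquad \|X^{(0)}-X^{(\infty)}\|\le C\operatorname{dist}(X^{(0)},S_1\cap S_2)^{1/d}. \tag{7}$$

*If $r\in\{1,2\}$ and $a=2r+1$, the first bound is sharp: for each $k\ge1$ there is $X^{(0)}$ in the unit ball with $\|X^{(k)}-X^{(\infty)}\|\ge ck^{-1/(2r)}$.*

**Theorem 4** (Slow convergence on open sets). *Let $w_0\ge0$ and $r\ge3$. Let $s\ge1$ be an integer with $r+3s+2\le\min\{m,n\}$, and put $d=2^s$. There is a sparsity level $a$ with the following property. For every sufficiently small $\delta>0$, the unit ball contains a nonempty open set of initial points from which PPM generates a unique sequence, with nonzero limit, satisfying*

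$$c\,(k+\delta^{2-2d})^{-\frac1{2d-2}}\le\|X^{(k)}-X^{(\infty)}\|\le C\,(k+\delta^{2-2d})^{-\frac1{2d-2}}\qquad(k\ge0). \tag{8}$$

*These initial points satisfy $\operatorname{dist}(X^{(0)},S_1\cap S_2)\le C\delta^d$, although $\|X^{(0)}-X^{(\infty)}\|\ge c\delta$. The constants do not depend on $\delta$ or $k$.*

For instance, with $35\times35$ matrices, $r=3$ and a suitable $a$, an open set of initial points has error of order exactly $k^{-1/2046}$.

**Remark 1** (Ideas behind the proofs). The normalized iteration is a power method for a convex function, as in [19]. A collapse corresponds to an eigenvector with eigenvalue below one. Scaling one row and one column of this eigenvector changes a natural bound on $f$ bilinearly, and a nonzero bilinear function is a saddle. If this term vanishes, the curvature of $S_2$ supplies an unstable direction instead. At a tie of singular values there is no derivative, but the iteration expands volume nearby.

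For Theorems 3 and 4, a zero entry of $AB^\top$ is an orthogonality relation in $\mathbb R^r$. In the plane such relations are linear in the angles. In three dimensions they can encode squaring.

**Remark 2** (The unrelaxed case). We do not prove Theorem 2 for $w_0=0$. In that case $T$ can map an open set onto a set of lower dimension, and we have not excluded that this image consists of collapsing points. Theorems 1, 3 and 4 do cover $w_0=0$.

## 4. ON THE EXCEPTIONAL INITIAL POINTS

The following examples show the limits of Theorem 2.

**Example 1** (Collapse does occur). Let $m=n=2$, $r=1$ and $a=2$. On matrices $U=\begin{pmatrix}x&y\\y&x\end{pmatrix}$ with $y>x>0$, PPM acts as the linear map

$$(x,y)\mapsto\Big(w_0x+w_2\frac{x+y}2,\ (w_0+w_1)y+w_2\frac{x+y}2\Big).$$

Its Perron vector satisfies $y>x>0$. Let $U\in\Sigma$ be the corresponding matrix and $\lambda$ the eigenvalue. Since $f(U)>0$, we have $\lambda<1$, and $X^{(k)}=\lambda^kU\to O$.

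The remaining symmetric direction $\operatorname{diag}(1,-1)$ is an eigenvector of $DT(U)$, with eigenvalue $w_0+w_2(x+y)/(2y)=\lambda-w_1$. So $U$ attracts the normalized iteration within the symmetric matrices, and *every symmetric matrix near $U$ collapses*. The freedom to scale rows and columns separately is therefore essential.

The normalized map is Lipschitz near $U$. Initial points of $\Sigma$ within distance $e^{-C\ell}$ of $U$ thus stay near $U$ for $\ell$ steps, and (4) gives $\|X^{(\infty)}\|\le e^{-c\ell}$. Hence the probability in Theorem 2 cannot, in general, decay faster than a power of $\varepsilon$.

**Example 2** (Nonnegativity in place of sparsity). Replace $S_1$ by $\mathbb R^{m\times n}_+$, as in problem (15) of [1]. Let $X^{(0)}=L+N$ be close to a matrix of rank $r$ with strictly negative entries. Then all iterates are negative and

$$X^{(k)}=(w_0+w_2)^kL+w_0^kN\to O.$$

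For this problem an open set of initial points collapses. So Theorem 2 does not follow merely from the sets being semi-algebraic cones with nonzero common points.

## 5. PROOFS OF THEOREMS 1 AND 2

### 5.1. The Normalized Iteration

Let $U\in\Sigma$, $V=U-G\in T(U)$ and $U^+=V/\|V\|$. Both projections of $U$ have squared norm at least $1/(mn)$. Hence

$$\frac1{mn}\le\lambda(U):=1-2f(U)=\langle V,U\rangle\le\|V\|\le1. \tag{9}$$

Since $\langle U,U^+-U\rangle=-\frac12\|U^+-U\|^2$, inequality (3) gives

$$f(U)-f(U^+)\ge\langle V,U^+-U\rangle=\frac{\|V\|}2\|U^+-U\|^2\ge\frac{\|U^+-U\|^2}{2mn}. \tag{10}$$

The component of $G$ tangent to $\Sigma$ satisfies

$$\|G-2f(U)U\|=\|V-\lambda(U)U\|\le\big\|V-\|V\|U\big\|\le\|U^+-U\|. \tag{11}$$

The next lemma is a uniform version of the standard finite-length argument; compare [4].

**Lemma 1.** *There are $\Lambda>0$ and $\eta\in(0,\frac14]$ such that every normalized sequence satisfies*

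$$\sum_k\|U^{(k+1)}-U^{(k)}\|\le\Lambda,\qquad \sum_{k:\,f(U^{(k)})\le\eta}f(U^{(k)})\le\Lambda .$$

*Proof.* Consider

$$F(Z,U,B)=\frac{w_1}2\|\Pi_ZU\|^2+\frac{w_2}2\big(1-\|UB\|^2\big)$$

on the compact analytic manifold consisting of one copy of $\Sigma\times\{B\mid B^\top B=I\}$ for each $Z$ of size $mn-a$. By Fact 1 and compactness, the set $\mathcal C$ of critical values of $F$ is finite, and

$$\operatorname{dist}(F,\mathcal C)^\theta\le C\|\operatorname{grad}F\|$$

everywhere, for some $\theta\in[\frac12,1)$. The minimum value $0$ belongs to $\mathcal C$.

Write $f_k=f(U^{(k)})$, $s_k=\|U^{(k+1)}-U^{(k)}\|$ and $\Delta_k=f_k-f_{k+1}\in[0,\frac12]$. At the point $(Z,U^{(k)},B)$ selected by PPM, we have $F=f_k$. The derivative in $B$ vanishes there, and the gradient in $U$ is $G-2f_kU^{(k)}$. By (10) and (11),

$$\operatorname{dist}(f_k,\mathcal C)^\theta\le Cs_k\le C'\Delta_k^{1/2}.$$

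It follows that $\operatorname{dist}(t,\mathcal C)^\theta\le C\Delta_k^{1/2}$ for all $t\in[f_{k+1},f_k]$. Therefore

$$s_k\le C\Delta_k^{1/2}\le C'\int_{f_{k+1}}^{f_k}\operatorname{dist}(t,\mathcal C)^{-\theta}\,dt .$$

The integral over $[0,\frac12]$ is finite, which proves the first bound.

Choose $\eta\le\frac14$ so that $\operatorname{dist}(t,\mathcal C)=t$ on $[0,\eta]$. If $f_k\le\eta$, then $f_k\le f_k^\theta\le Cs_k$. This proves the second bound after enlarging $\Lambda$. ∎

Let $\kappa$ be the first index with $f_\kappa\le\eta$. If $\kappa<\infty$, then (9) and the inequality $1-2t\ge e^{-4t}$ on $[0,\frac14]$ give

$$\frac{\|X^{(\infty)}\|}{\|X^{(0)}\|}\ge\prod_k(1-2f_k)\ge(mn)^{-\kappa}e^{-4\Lambda}. \tag{12}$$

### 5.2. The Scaling Argument

**Lemma 2.** *Let $U\in\Sigma$ satisfy $f(U)>0$ and*

$$\lambda U=w_0U+w_1\Pi_\Omega U+w_2L, \tag{13}$$

*where $|\Omega|=a$, $\Pi_\Omega U\in P_{S_1}(U)$ and $L\in P_{S_2}(U)$. Then $U\notin S_1\cup S_2$. If moreover $U\in\mathcal D$, then $DT_\Omega(U)$ has an eigenvalue greater than $\lambda$.*

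*Proof.* Suppose that $U$ belongs to one of the two sets. By (13), its projection onto the other set is a multiple of $U$. That projection is nonzero, so $U$ belongs to both sets. This contradicts $f(U)>0$.

Now let $U\in\mathcal D$. Define $M\in\mathcal H$ by

$$M_{ij}=\frac{\lambda-w_0-w_1}{w_2}\ \text{ on }\Omega,\qquad M_{ij}=\frac{\lambda-w_0}{w_2}\ \text{ on }Z .$$

Then (13) reads $L=M\circ U$. The function

$$\psi(X)=\tfrac12\|P_{S_2}(X)\|^2-\tfrac12\langle X,M\circ X\rangle$$

satisfies $\psi(U)=0$, $\nabla\psi(U)=0$ and $w_2\nabla^2\psi(U)=DT_\Omega(U)-\lambda I$. We show that this Hessian has a positive eigenvalue. Put $N=U-L$.

*Case 1: $L_{ij}N_{ij}\ne0$ for some $(i,j)$.* Multiply row $i$ by $\sqrt{1+\xi}$ and column $j$ by $\sqrt{1+\xi'}$ in each of $U,L,N$. Call the results $U',L',N'$. Since $L'\in S_2$,

$$\|P_{S_2}(U')\|^2\ge\|U'\|^2-\|U'-L'\|^2=2\langle U',L'\rangle-\|L'\|^2 .$$

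We also have $M\circ U'=L'$, and hence $2\psi(U')\ge\langle L',N'\rangle$. By (2), $LN^\top=0$ and $L^\top N=0$, so all row sums and column sums of $L\circ N$ vanish. Thus

$$2\psi(U')\ge\langle L',N'\rangle=\xi\xi'\,L_{ij}N_{ij}.$$

Taking $\xi'=\xi\operatorname{sign}(L_{ij}N_{ij})$ gives a smooth curve through the critical point $U$ on which $\psi\ge\frac12|L_{ij}N_{ij}|\,\xi^2$. The Hessian therefore has a positive eigenvalue.

*Case 2: $L\circ N=0$.* A nonzero entry of $L$ occurs at a position where $M$ equals $1$. A nonzero entry of $N$ occurs at a position where $M$ equals $0$. Both kinds of entries exist. As $M$ takes only two values, the smaller one on $\Omega$, it equals $0$ on $\Omega$ and $1$ on $Z$. Consequently,

$$\nabla^2\psi(U)=DP_{S_2}(U)-\Pi_Z\succeq DP_{S_2}(U)-I.$$

Since $\sigma_{r+1}(U)>0$, the right side has a positive eigenvalue by (6). ∎

*Proof of Theorem 1.* Lemma 1 gives the convergence of $U^{(k)}$. If $f(U_*)=0$, then $\kappa<\infty$, and (12) gives $X^{(\infty)}\ne O$. If $f(U_*)>0$, the norms of the iterates decay geometrically by (4).

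Suppose that $U$ is a local minimizer on $\Sigma$ with $f(U)>0$. By (3), the tangential component of every possible $G$ vanishes. So (13) holds with $\lambda=\lambda(U)$ for all selections, and in particular $L$ is unique. As $U\notin S_2$, this forces $U\in\mathcal D$.

Lemma 2 now gives points $X$ arbitrarily near $U$ with $\psi(X)>0$. But

$$w_2\psi(X)=f(U)\|X\|^2-f_\Omega(X),$$

so $f(X/\|X\|)<f(U)$, a contradiction. ∎

### 5.3. Volume and Escape

For the rest of this section, let $w_0>0$ and let $\mu$ be the uniform probability measure on $\Sigma$. Let $\mathcal R$ consist of those $U\in\Sigma\cap\mathcal D$ whose entries have distinct absolute values. This set is open in $\Sigma$ and has full measure.

On $\mathcal R$, the map $\widehat T(U)=T(U)/\|T(U)\|$ is single-valued and analytic. It is injective by (5) and homogeneity. Since $DT(U)U=T(U)$, its Jacobian determinant on the sphere has absolute value $\det DT(U)/\|T(U)\|^{mn}$. We have $DT(U)\succeq w_0I$, so (6) and (9) give

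$$|\operatorname{Jac}\widehat T(U)|\ge w_0^{mn-1}\max\Big\{w_0,\ \frac{w_2\sigma_r}{\sigma_r-\sigma_{r+1}}\Big\}. \tag{14}$$

In particular, preimages of null sets under $\widehat T$ are null. Hence the Borel set $\Sigma_0$ of initial points whose normalized iterates all lie in $\mathcal R$ has full measure. From these points the sequence is unique. By change of variables, every Borel set $\mathcal E\subset\Sigma$ satisfies

$$\mu\{U^{(0)}\in\Sigma_0\mid U^{(k)}\in\mathcal E\}\le w_0^{-mnk}\mu(\mathcal E). \tag{15}$$

For an open set $\mathcal O\subset\Sigma$, put

$$\mathcal O_\ell=\{U^{(0)}\in\Sigma_0\mid U^{(0)},\dots,U^{(\ell)}\in\mathcal O\}.$$

**Lemma 3.** *Every $U_*\in\Sigma$ with $f(U_*)>0$ has an open neighborhood $\mathcal O$ for which $\mu(\mathcal O_\ell)$ decays exponentially in $\ell$.*

*Proof.* Suppose first that no element of $T(U_*)$ is a multiple of $U_*$. By (9) and the closedness of the graph of $T$, the set $\mathcal O_1$ is empty for small $\mathcal O$.

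Otherwise (13) holds at $U_*$ for some $\Omega$ and $L$, with $\lambda=\lambda(U_*)$. By Lemma 2, $U_*\notin S_1\cup S_2$.

*Case 1: $U_*\notin\mathcal D$.* Then $\sigma_r(U_*)=\sigma_{r+1}(U_*)>0$. By (14), the Jacobian is at least $2$ on $\mathcal O\cap\mathcal R$ for small $\mathcal O$. Since $\widehat T$ maps $\mathcal O_{\ell+1}$ injectively into $\mathcal O_\ell$, we get $\mu(\mathcal O_\ell)\le2^{-\ell}$.

*Case 2: $U_*\in\mathcal D$.* For small $\mathcal O$, every point of $\mathcal O_1$ selects the support $\Omega$. If not, passing to a limit gives $\Omega'\ne\Omega$ such that $\Pi_{\Omega'}U_*\in P_{S_1}(U_*)$ and $T_{\Omega'}(U_*)$ is a multiple of $U_*$. By (9) this multiple is $\lambda U_*$, so $\Pi_{\Omega'}U_*=\Pi_\Omega U_*$. But $U_*$ has more than $a$ nonzero entries, so these two matrices have supports $\Omega'$ and $\Omega$. This is a contradiction.

We now use the classical invariant cone argument. In the chart $h\mapsto(U_*+h)/\|U_*+h\|$ with $h\perp U_*$, the normalization of $T_\Omega$ is a smooth map $\Phi$ with

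$$\Phi(0)=0,\qquad D\Phi(0)=\lambda^{-1}DT_\Omega(U_*)\big|_{U_*^\perp}.$$

This derivative is symmetric and positive semidefinite. By Lemma 2, its largest eigenvalue $\rho$ exceeds $1$. Let $E$ be the corresponding eigenspace, and choose $\rho'\in[0,\rho)$ bounding the other eigenvalues.

Choose $\epsilon>0$ with $\rho-2\epsilon>\max\{1,\rho'+2\epsilon\}$. Take $\mathcal O$ to be a small ball of the chart on which $\Phi-D\Phi(0)$ is $\epsilon$-Lipschitz. Suppose the difference $v$ of two points of this ball satisfies $\|v_{E^\perp}\|\le\|v_E\|$. Then the difference $v^+$ of their images satisfies

$$\|v^+_{E^\perp}\|\le(\rho'+2\epsilon)\|v_E\|\le(\rho-2\epsilon)\|v_E\|\le\|v_E^+\|.$$

This can be iterated as long as both orbits remain in $\mathcal O$. Hence $\mathcal O_\ell$ meets each line parallel to a fixed nonzero vector of $E$ in a set of diameter $O((\rho-2\epsilon)^{-\ell})$. Fubini's theorem completes the proof. ∎

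*Proof of Theorem 2.* Cover the compact set $\mathcal K=\{U\in\Sigma\mid f(U)\ge\eta\}$ by neighborhoods $\mathcal O^1,\dots,\mathcal O^J$ from Lemma 3. There are $C$ and $q\in(0,1)$ with $\mu(\mathcal O^j_\ell)\le Cq^\ell$ for all $j$ and $\ell$. Choose $\delta>0$ such that every open $\delta$-ball of $\Sigma$ centered in $\mathcal K$ lies in some $\mathcal O^j$. Choose an integer $b\ge1$ with $w_0^{-mn}q^b\le\frac12$.

Fix $\ell\ge1$. Call $U^{(0)}\in\Sigma_0$ *bad* if $U^{(k)}\in\mathcal O^j_{bk+\ell}$ for some $k$ and $j$. By (15), the bad points have measure at most

$$\sum_{k\ge0}JC\,w_0^{-mnk}q^{bk+\ell}\le2JCq^\ell .$$

Let $U^{(0)}\in\Sigma_0$ not be bad. Whenever $U^{(k)}\in\mathcal K$, there is an index $k'$ with

$$k<k'\le(b+1)k+\ell,\qquad\|U^{(k')}-U^{(k)}\|\ge\delta.$$

Starting from $k=0$, this can be repeated at most $\Lambda/\delta$ times, by Lemma 1. Therefore $\kappa\le C_1\ell$, where $C_1=(b+2)^{\Lambda/\delta}$. By (12),

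$$\operatorname{Prob}\big(\|X^{(\infty)}\|<e^{-4\Lambda}(mn)^{-C_1\ell}\big)\le2JCq^\ell\qquad(\ell\ge1).$$

This is the asserted power bound. Letting $\ell\to\infty$ and using homogeneity gives the statement about almost every point of $\mathcal H$. ∎

## 6. PROOFS OF THEOREMS 3 AND 4

### 6.1. Gradient Inequality and Global Rates

**Lemma 4.** *Let $d$ be as in Theorem 3, and put $p(A,B)=\frac12\|\Pi_Z(AB^\top)\|^2$. Then $p^{1-1/(2d)}\le C\|\nabla p\|$ whenever $\|A\|,\|B\|\le\sqrt r$.*

*Proof.* Euler's identity gives $4p\le C\|\nabla p\|$, so only small positive values of $p$ matter. For $r\ge3$, the claim follows from Fact 2 with $D=4$ and $\nu=r(m+n)$, and compactness.

Let $r\le2$. Regard $Z$ as the edge set of a bipartite graph whose vertices $v$ carry the rows $x_v$ of $A$ and of $B$. Put $\rho_v=\|x_v\|$, and $e_{vv'}=\langle x_v,x_{v'}\rangle$ on edges. Let $e=\max|e_{vv'}|$ be attained on the edge $\{v_0,v_1\}$. As $e^2\le2p\le mne^2$, it suffices to prove $\|\nabla p\|\ge ce^{2-1/d}$ for small $e>0$.

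For $v\in\{v_0,v_1\}$,

$$\rho_v\|\nabla p\|\ge\langle x_v,\nabla_{x_v}p\rangle=\sum_{v'}e_{vv'}^2\ge e^2 .$$

This settles the case $\min\{\rho_{v_0},\rho_{v_1}\}\le e^{1/d}$, which always occurs if $r=1$.

It remains to treat $r=2$ with $\rho_{v_0},\rho_{v_1}>e^{1/3}$. Let $\theta_v$ be a polar angle of $x_v$, increased by $\pi/2$ for rows of $B$. Then $e_{vv'}^2=\rho_v^2\rho_{v'}^2\sin^2(\theta_v-\theta_{v'})$. Summing over neighbors, we have

$$\frac{\partial p}{\partial\theta_v}=\sum_{v'}I_{vv'},\qquad I_{vv'}:=\rho_v^2\rho_{v'}^2\sin(\theta_v-\theta_{v'})\cos(\theta_v-\theta_{v'})=-I_{v'v}.$$

After exchanging $v_0$ and $v_1$ if necessary,

$$I_0:=I_{v_0v_1}=e\,(\rho_{v_0}^2\rho_{v_1}^2-e^2)^{1/2}\ge\tfrac12e^{5/3}.$$

Draw an arrow $v\to v'$ on each edge with $I_{vv'}\ge I_0/(2mn)$. Along an arrow,

$$0<\tan(\theta_v-\theta_{v'})=e_{vv'}^2/I_{vv'}\le4mn\,e^{1/3}.$$

So $\theta_v-\theta_{v'}$ is congruent modulo $\pi$ to a number in $(0,4mn\,e^{1/3}]$. Around a directed cycle these numbers would sum to a multiple of $\pi$. Hence there is no directed cycle once $4mn(m+n)e^{1/3}<\pi$.

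Let $W$ be the set of vertices reachable from $v_1$, including $v_1$. Then $v_0\notin W$, and no arrow leaves $W$. Therefore

$$C\|\nabla p\|\ge-\sum_{v'\in W}\frac{\partial p}{\partial\theta_{v'}}=\sum_{v\notin W,\ v'\in W}I_{vv'}\ge I_0-mn\frac{I_0}{2mn}\ge\tfrac14e^{5/3}.$$

This is the required bound for $d=3$. ∎

*Proof of Theorem 3.* Let $\|X\|\le1$, and use the notation of Section 2. The definition of $G$ gives $w_1\Pi_ZX=G-w_2N$ and $w_2\Pi_ZL=(w_1+w_2)\Pi_ZX-\Pi_ZG$. Hence

$$\Pi_ZL=-(1+w_2/w_1)N+O(\|G\|).$$

By (2), the gradient $\nabla p(A,B)=\big((\Pi_ZL)B,\,(\Pi_ZL)^\top A\big)$ is therefore $O(\|G\|)$. The same identities give $f(X)\le C(p(A,B)+\|G\|^2)$. Since $\|G\|\le1$, Lemma 4 yields

$$f(X)^{1-1/(2d)}\le C\|G\|. \tag{16}$$

Now write $f_k=f(X^{(k)})$. The iterates stay in the unit ball, and the sequence is constant once $f_k=0$. Until then, (4) and (16), with the concavity of $t^{1/(2d)}$ and the convexity of $t^{1/d-1}$, give

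$$\|X^{(k+1)}-X^{(k)}\|\le C\big(f_k^{1/(2d)}-f_{k+1}^{1/(2d)}\big),\qquad f_{k+1}^{1/d-1}\ge f_k^{1/d-1}+c. \tag{17}$$

Thus the sequence converges to a point of $S_1\cap S_2$, with $\|X^{(k)}-X^{(\infty)}\|\le Cf_k^{1/(2d)}$ and $f_k\le Ck^{-d/(d-1)}$. Together with $2f_0\le\operatorname{dist}(X^{(0)},S_1\cap S_2)^2$, this proves (7).

For sharpness, let $X^{(0)}$ be the Jordan block of size $r+1$ with eigenvalue $\delta=(4k)^{-1/(2r)}$, padded with zeros. It has exactly $a=2r+1$ nonzero entries. Any point of $S_1$ at distance less than $\delta$ from it has the same support, and hence has rank $r+1$. So $\|X^{(0)}-X^{(\infty)}\|\ge\delta$.

Placing $\delta^{r+1}$ with a suitable sign in the lower left corner makes the block singular. Thus $2f_0\le\delta^{2r+2}$. By (4) and the Cauchy–Schwarz inequality,

$$\|X^{(k)}-X^{(0)}\|\le(2kf_0)^{1/2}\le\delta/2.$$

Hence $\|X^{(k)}-X^{(\infty)}\|\ge\delta/2$. Dividing $X^{(0)}$ by $3$ brings it into the unit ball. ∎

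### 6.2. Proof of Theorem 4

We work near a fixed matrix $\bar X$. A final rescaling moves the construction into the unit ball.

**Step 1: A configuration that computes $t^d$.** We list *row vectors* and *column vectors* in $\mathbb R^r$ that depend on a parameter $t$. A triple denotes a vector whose remaining coordinates vanish. Each vector comes with *defining relations*, which declare it orthogonal to certain earlier vectors of the opposite type.

Begin with the rows $e_1,\dots,e_r$. Add the columns $e_1,\dots,e_r$, each declared orthogonal to the $r-1$ rows of different index. Next add the three columns

$$g=(0,1,1)\perp e_1,\qquad h=(1,1,0)\perp e_3,\qquad b_0=(t,0,-1)\perp e_2 .$$

For $l=0,\dots,s-1$, with $y=t^{2^l}$, add the following vectors in order, omitting $b_s$.

| type | vector | orthogonal to |
|---|---|---|
| row | $u_l=(1,-y,y)$ | $b_l,\ g$ |
| row | $u_l'=(1,-1,y)$ | $b_l,\ h$ |
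| column | $b_l'=(y,1,0)$ | $u_l,\ e_3$ |
| column | $b_l''=(0,y,1)$ | $u_l',\ e_1$ |
| row | $u_l''=(1,-y,y^2)$ | $b_l',\ b_l''$ |
| column | $b_{l+1}=(y^2,0,-1)$ | $u_l'',\ e_2$ |

Every triple is also declared orthogonal to $e_4,\dots,e_r$. Add copies of $e_1$, declared orthogonal to $e_2,\dots,e_r$, until there are $m-1$ rows and $n$ columns. This is possible because $r+3s+2\le\min\{m,n\}$. Row $m$ is the zero vector and has no defining relations. For each vector, the vectors in its defining relations are linearly independent at $t=0$.

Let $P(t)\in\mathcal H$ be the matrix of inner products of the rows with the columns, and let $\bar X=P(0)$. Define

$$Z=\{(i,j)\mid i<m,\ t^d\text{ divides }P_{ij}(t)\},\qquad a=mn-|Z|,$$

and let $\Omega$ be the complement of $Z$. Up to sign, each nonzero polynomial $P_{ij}$ is one of

$$1,\quad y,\quad 1-y,\quad y-y',\quad y(1-y'),\quad y^2-y',\quad y(y-y'),\quad y^2,$$

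with $y,y'\in\{t^{2^l}\mid0\le l<s\}$. The last form arises only as $\langle u_l'',e_3\rangle$. So exactly one entry in $Z$ is not identically zero, namely $\langle u_{s-1}'',e_3\rangle=t^d$.

**Step 2: Local coordinates.** The leading $r\times r$ block of $\bar X$ is the identity. Each $L\in S_2$ near $\bar X$ therefore has a unique factorization $L=\tilde A\tilde B^\top$ in which the first $r$ rows of $\tilde A$ form the identity. The other rows of $\tilde A$ and the rows of $\tilde B$ are analytic coordinates on $S_2$. We keep the names from Step 1 for these now variable vectors.

Let $z$ be the vector of the entries of $L$ that correspond to defining relations. Let $\omega$ be the last row of $\tilde A$. Using subscripts $1,2,3$ for components, put

$$t=-\frac{b_{0,1}\,h_2\,g_3}{b_{0,3}\,h_1\,g_2}.$$

At $\bar X$, the differential of $t$ equals that of $b_{0,1}$. By the triangular order of the construction, the components of $(z,t,\omega)$ have independent differentials at $\bar X$. We complete them to a coordinate system on $S_2$.

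Suppose that $z=0$. Multiply the row vectors by $\operatorname{diag}(h_1/h_2,\,1,\,g_3/g_2,\,1,\dots,1)$ and the column vectors by its inverse. This leaves $L$ unchanged. It makes $g,h,b_0$ multiples of $(0,1,1)$, $(1,1,0)$, $(t,0,-1)$, while the first $r$ rows and columns remain multiples of the unit vectors.

Each later vector, except row $m$, is determined up to a scalar by its $r-1$ relations. By induction it is a multiple of its counterpart in Step 1. Hence, on all of $S_2$ near $\bar X$,

$$L_{ij}=\alpha_{ij}P_{ij}(t)+\langle\gamma_{ij},z\rangle\qquad(i<m), \tag{18}$$

with analytic coefficients $\alpha_{ij},\gamma_{ij}$ and $\alpha_{ij}(\bar X)=1$.

For $X\in\mathcal H$ near $\bar X$, write $X=L+N$ with $L=P_{S_2}(X)$. Let $\nu$ be the coordinates of $N$ in an analytic orthonormal frame normal to $S_2$. Then $(\nu,z,t,\omega)$ is part of an analytic coordinate system on $\mathcal H$.

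By (18), the function

$$2f_\Omega=w_1\|\Pi_Z(L+N)\|^2+w_2\|\nu\|^2$$

is a quadratic form in $(\nu,z,t^d)$ with analytic coefficients. This form is positive definite at $\bar X$. Indeed, its vanishing forces first $\nu=0$, then $z=0$, and then the vanishing of the last variable, through the exceptional entry of $Z$.

A Cholesky factorization now gives

$$f_\Omega=\tfrac12\|\zeta\|^2+\tfrac12\tau^{2d}. \tag{19}$$

Here $\tau$ is $t$ times a positive analytic function. The vector $\zeta$ is an invertible analytic matrix times $(\nu,z)$, plus an analytic multiple of $t^d$. As $d\ge2$, the components of $(\zeta,\tau,\omega)$ vanish at $\bar X$ and have independent differentials there.

**Step 3: Iteration with fixed support.** On a small ball $\mathcal V\subset\mathcal D$ centered at $\bar X$,

$$\nabla f_\Omega=D\zeta^\top\zeta+d\,\tau^{2d-1}\nabla\tau .$$

The norm of this gradient is comparable to $\|\zeta\|+|\tau|^{2d-1}$. So (16), and hence (17), hold for $f_\Omega$ and the iteration $T_\Omega$ in $\mathcal V$.

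By (3), $\nabla^2f_\Omega(\bar X)=D\zeta^\top D\zeta\preceq I$. Since $D\zeta$ has full row rank, $I-D\zeta D\zeta^\top$ has operator norm below one at $\bar X$. Write $\zeta^+,\tau^+$ for the values at $T_\Omega(X)$. After shrinking $\mathcal V$, Taylor's formula gives $\rho<1$ and $C_0$ with

$$\|\zeta^+\|\le\rho\|\zeta\|+C_0|\tau|^{2d-1},\qquad|\tau^+-\tau|\le C_0\big(\|\zeta\|+|\tau|^{2d-1}\big).$$

Fix $K>C_0/(1-\rho)$. For sufficiently small $\tau$, these estimates show that the conditions

$$\tau>0,\qquad\|\zeta\|<K\tau^{2d-1} \tag{20}$$

are preserved by one step, and that under them $\tau^+=\tau+O(\tau^{2d-1})$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^r$, and let $K'$ be a constant to be fixed in Step 4. Let $\mathcal U_\delta$ consist of the points of the ball concentric with $\mathcal V$, of half its radius, that satisfy (20) and

$$\delta<\tau<2\delta,\qquad\|\omega-K'\delta^d\mathbf 1\|<\delta^d .$$

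This set is open. By Step 2 it is nonempty for small $\delta$.

Iterate $T_\Omega$ from $X^{(0)}\in\mathcal U_\delta$. We have $f_\Omega(X^{(0)})\le(2\delta)^{2d}$. By induction using (17), the orbit has length $O(\delta)$ and stays in $\mathcal V$. Since $f_\Omega$ decreases, $|\tau_k|\le4\delta$, so (20) holds for all $k$. It follows that

$$\tau_{k+1}^{2-2d}\le\tau_k^{2-2d}+C.$$

The limit is nonzero and satisfies $f_\Omega=0$, hence $\tau=0$. Thus $\|X^{(k)}-X^{(\infty)}\|\ge c\tau_k$, which gives the lower bound in (8). The upper bound follows from (17).

**Step 4: PPM selects this support.** Along the orbit, $f_\Omega\le\tau_k^{2d}$. So the entries of $X^{(k)}$ in $Z$ have absolute value at most $C_2\tau_k^d$, where $C_2=(2/w_1)^{1/2}$. Also, $\nu$ and $z$ are $O(\tau_k^d)$. By (18), the entries outside $Z$ in rows $i<m$ have absolute value at least $c\tau_k^{d-1}$. For small $\delta$ this exceeds $C_2\tau_k^d$.

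It remains to control the last row $x_k$ of $X^{(k)}$. Let $Q_k$ be the orthogonal projector onto the null space of $P_{S_2}(X^{(k)})$, and put $n_k=x_kQ_k$. Since $Z$ does not meet this row,

$$x_{k+1}=x_k-w_2n_k,\qquad n_{k+1}=(1-w_2)n_k+x_{k+1}(Q_{k+1}-Q_k).$$

The norms $\|x_k\|$ do not increase. The projector depends smoothly on the iterate, so $\sum_k\|Q_{k+1}-Q_k\|=O(\delta)$. Moreover, $w_2n_0$ is a row of $\nabla f_\Omega(X^{(0)})$, so $n_0=O(\delta^{2d-1})$. Finally, $x_0=\omega\tilde B^\top+n_0=O(\delta^d)$. Summing the second recursion gives

$$\sup_k\|x_k-x_0\|\le w_2\sum_k\|n_k\|\le\|n_0\|+C\delta\|x_0\|=O(\delta^{d+1}).$$

At $\bar X$, every column vector has norm at most $\sqrt2$, and its inner product with $\mathbf 1$ has absolute value at least $1$. We may assume that the corresponding bounds on $\mathcal V$ are $2$ and $\frac12$. For small $\delta$, all entries of all $x_k$ then have absolute value at least $(K'/2-3)\delta^d$.

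Choose $K'$ with $K'/2-3>4^dC_2$. Then, at every step, each entry in $Z$ is strictly smaller in absolute value than each entry in $\Omega$. So the orbit of Step 3 is the unique PPM sequence from $X^{(0)}$.

**Step 5: A much closer solution.** In the coordinates of $X^{(0)}$, set $\nu$, $z$ and $\omega$ to zero and keep the others. This moves the matrix by $O(\delta^d)$. The result has rank $r$. It vanishes on the last row and, by (18), on all but one position of $Z$. It therefore has at least $|Z|$ zero entries and belongs to $S_1\cap S_2$.

Thus $\operatorname{dist}(X^{(0)},S_1\cap S_2)\le C\delta^d$, whereas (8) with $k=0$ gives $\|X^{(0)}-X^{(\infty)}\|\ge c\delta$. ∎
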